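# Hiding the Dominant Sensitive Value by Suppressing Only Its Own Records under Log-Convex Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When one sensitive value dominates a table, a publisher may delete records so that an adversary cannot tell which value it was. We ask whether it is enough to delete records of that value alone, if the adversary knows the algorithm and the number of deleted records. We show that it is, whenever the adversary's prior on the frequencies is a known symmetric product of log-convex weights. This covers the uniform prior, power-law priors, and Dirichlet-multinomial priors with parameter $\alpha\le1$.

Let $F_1\ge F_2\ge\cdots$ be the frequencies. Under any prior, limiting the posterior to $1/l$ costs at least $E[F_1-(F_2+\dots+F_l)/(l-1)]$ records in expectation. Our algorithm attains this bound exactly when the log-convex prior is restricted to tables with $F_l>F_{l+1}$. If the tables also satisfy an explicit long-tail condition, the output is $l$-eligible as well. The threshold $\alpha=1$ is sharp: for every $\alpha>1$ and $l\ge3$, the bound is unattainable for some table size and number of values.

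## 1 Introduction

A table has an $l$-diverse version [2] only if it is *$l$-eligible*, meaning that no sensitive value occurs in more than $1/l$ of its records. Xu, Wang, Fu and Wong [1] studied tables that violate this condition. They observed that deleting as few records as possible reveals the most frequent value $S_1$. Their *$l$-dichotomy problem* asks for an $l$-eligible subset, given which no value is $S_1$ with probability above $1/l$.

### 1.1 Motivations

Call a record *dominant* if its value is $S_1$. The other records are often the ones that researchers want, and the objective in [1] is to publish as many of them as possible. Yet both solutions in [1] can delete them. Safe D-suppression cuts all of the $l$ largest frequencies down to $F_l$. R-suppression lowers $S_1$ to a random level and then continues to delete from whichever values are on top.

This raises a basic question: *can $S_1$ be hidden without deleting any non-dominant record?*

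There is reason to doubt it. If only $S_1$ is altered, the adversary can add the number of deleted records to each published frequency in turn. This lists every possible original table, and the published table must leave each of them sufficiently uncertain.

### 1.2 An Example

**Example 1** Let $l=3$. Take 27 records, nine sensitive values, and a uniform prior on the frequency vectors that violate 3-eligibility. Write $1^6$ for six frequencies equal to 1. Suppose that R-suppression publishes $(4,3,2,1^6)$.

Its second step deleted nothing, because both possible predecessors, $(5,3,2,1^6)$ and $(4,4,2,1^6)$, already meet its stopping condition. The possible originals are
$$(16,3,2,1^6),\qquad(4,15,2,1^6),\qquad(4,3,14,1^6).$$
Its first step produces the output from these with probabilities $1/42$, $1/9$ and $1/9$. So the second value is $S_1$ with posterior probability $14/31>1/3$.

Now consider all tables in which the last six frequencies are 1 and the two other non-dominant frequencies lie in $[2,5]$. Delete from $S_1$ the multiple of 4 that brings it into $[2,5]$. Each published triple then has exactly three originals, one for each position of $S_1$. The posterior is exactly $1/3$, the output is 3-eligible, and every non-dominant record is published. ■

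Thus R-suppression does not meet its stated bound under the uniform prior. The privacy argument in [1] treats all feasible outputs as equally likely, and we do not use it. The modular rule depends on the prior being flat. Our task is to find what replaces it for other priors.

### 1.3 Contributions

Write $\bar F=(F_2+\dots+F_l)/(l-1)$. The table has $n$ records and $m$ sensitive values.

- Under any prior, limiting the posterior to $1/l$ requires deleting at least $E[F_1-\bar F]$ dominant records in expectation (Section 3).
- Under a known log-convex product prior, a new algorithm, *W-suppression*, hides $S_1$ perfectly and deletes only dominant records (Section 4).
- If that prior is restricted to tables with $F_l>F_{l+1}$, W-suppression attains the lower bound. If it is further restricted to long-tailed tables, W-suppression solves the $l$-dichotomy problem exactly (Section 5.1).
- For the uniform prior on all violating tables, we solve the $l$-dichotomy problem to within $l^2+mn\,e^{-(m-2)/(2l-2)}$ records (Section 5.2).
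- For Dirichlet-multinomial priors with $\alpha>1$, the lower bound can be unattainable. With $l=m$ large, the number of non-dominant records that must be deleted grows linearly in $n$ (Section 5.3).
- Under analogous restrictions, the exact optimum extends to hiding $k$ dominant values (Section 6).

### 1.4 Related Work

The closest work is [1], from which we take the problem and the idea of lowering $S_1$ to a random level. Its optimality theorem is confined to one family of algorithms, whereas ours compares against all algorithms. Adversaries who know the algorithm are also studied in [3][4][5], for generalization of tables.

Releases that are independent of a secret have been characterized through linear programming [6] and couplings [7]. Hiding a statistic of a dataset is studied in [8], and hiding object sizes by padding in [9]. These works do not say when a release exists that alters only the largest frequency.

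Our construction extends an exchangeable vector by one coordinate. General criteria for extendibility appear in [10], and Gnedin [11] studied exchangeable densities that depend on the maximum. Armendáriz and Loulakis [12] showed that heavy-tailed variables conditioned on a large sum become asymptotically independent once their maximum is removed. We need an exact statement for finite tables. Positivity in our construction comes from Kaluza's theorem [13], whose use for infinite divisibility is classical [14]. To our knowledge, the construction itself is new.

## 2 Problem Statement

Fix $n\ge m\ge l\ge2$. A table is represented by its frequency vector $x=(x_1,\dots,x_m)$ of positive integers with sum $n$. The values are ranked $S_1,\dots,S_m$, with frequencies $F_1\ge\dots\ge F_m$. Ties are broken uniformly at random, and the ranking is part of the input. Put $F_{m+1}=0$. A table is *violating* if $F_1>n/l$.

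An algorithm outputs a possibly random vector $y$ of integers with $0\le y\le x$. Its *suppression* is $n-|y|$, where $|y|=\sum_a y_a$.

**Adversary Knowledge** The adversary knows $n$, the algorithm, and a prior on violating tables. The publisher also knows this prior. As in the analysis of [1], the adversary's evidence is $y$; the other attributes are assumed to give no further information about $S_1$.

**Definition 1 ($l$-Dichotomy [1])** An algorithm achieves *$l$-dichotomy* if every output $y$ of positive probability satisfies both of the following:

- *P-Eligibility*: $\max_a y_a\le|y|/l$.
- *S-Ambiguity*: $\Pr(S_1=a\mid y)\le1/l$ for every value $a$. ■

**Definition 2 (Log-Convex Prior)** For positive weights $w(1),w(2),\dots$, let $\pi_w$ be the prior on violating tables with $\pi_w(x)\propto\prod_a w(x_a)$. It is *log-convex* if $w(u+1)/w(u)$ is nondecreasing in $u$. ■

The power-law weights $u^{-\beta}$, $\beta\ge0$, are log-convex. The Dirichlet-multinomial weights $\Gamma(u+\alpha)/u!$ have ratio $(u+\alpha)/(u+1)$, so they are log-convex exactly when $\alpha\le1$. The case $\alpha=1$ is the uniform prior.

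**Definition 3 (Gapped and Long-Tailed Tables)** Let $R=F_{l+1}+\dots+F_m$. A table is *gapped* if $F_l>F_{l+1}$. It is *long-tailed* if it is gapped and
$$(l-1)(F_2-F_{l+1}-1)\le R.\qquad■$$

Some tail condition is unavoidable. If only dominant records are deleted, P-Eligibility forces $(l-2)F_2\le F_3+\dots+F_m$. The Zipf table $F_i\approx1000/i$ with $m=20$, used in [1], is long-tailed for $l=4$ and narrowly fails to be for $l=5$.

## 3 A Lower Bound on Suppression

**Theorem 1 (Lower Bound)** Under any prior, an algorithm with S-Ambiguity deletes at least $E[F_1-\bar F]$ dominant records in expectation. If its total expected suppression equals this bound, then it deletes only dominant records, and for every output $y$ and every $h\ge1$ the set $B_h=\{a:y_a\ge h\}$ satisfies
$$\Pr(S_1\in B_h\mid y)=\min(1,|B_h|/l).\tag{1}$$
■

*Proof:* Fix $y$ and $h$. Let $j=|B_h|$ and $p=\Pr(S_1\in B_h\mid y)$, so that $p\le j/l$. Let $M_h$ count the indices $i\in\{2,\dots,l\}$ with $F_i\ge h$. Since $x\ge y$,
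$$M_h\ge\min\bigl(l-1,\;j-\mathbf 1[S_1\in B_h]\bigr).$$
If $j\ge l$, then $M_h=l-1\ge(l-1)p$. If $j<l$, then $E[M_h\mid y]\ge j-p\ge(l-1)p$.

Summing over $h$ gives $E[\bar F\mid y]\ge E[y_{S_1}\mid y]$, which is the bound. Equality in the total suppression leaves no room for deleting other records. It also forces $p=1$ in the first case and $p=j/l$ in the second. □

## 4 Suppressing Only Dominant Records

### 4.1 Blocks and Weights

We treat the tables in groups. A *block* is specified by a set $C$ of at least two values, a *floor* $b\ge1$, fixed frequencies less than $b$ for the values outside $C$, and integers $\tau,c\ge1$. It consists of all tables with those outside frequencies such that
$$x_a\ge b\quad(a\in C),\qquad F_1\ge b+\tau,\qquad F_2<b+c.$$
The sum $N=\sum_{a\in C}(x_a-b)$ is constant on a block.

Let $w$ be log-convex and put $v(u)=w(b+u)/w(b)$ for $u\ge0$. To handle ties we use real-valued levels, with the measure $\nu(d\xi)=v(\lfloor\xi\rfloor)\,d\xi$ on $[0,\infty)$. For real $r\ge1$, define formal power series in $q$:
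$$V=\sum_{u\ge0}v(u)q^u,\qquad V_r=\int_0^r q^{\lfloor\xi\rfloor}\,\nu(d\xi),\qquad A_r=1-\frac{V_r}{V}.$$
Call a series *nonnegative* if all its coefficients are.

**Lemma 1** For $r\ge1$, $A_r$ is nonnegative and has zero constant term. ■

*Proof:* Kaluza's theorem [13] states that if $v$ is positive and log-convex with $v(0)=1$, then $1/V=1-P$ for a nonnegative series $P$.

Let $r$ be an integer. Then $A_r=(V-V_r)/V$ has no terms of degree below $r$. Also $A_r=1-V_r+V_rP$, and $V_r$ has degree below $r$. So the remaining coefficients are those of $V_rP$. Between consecutive integers, $A_r$ is linear in $r$. □

The next lemma is the core of the construction. We need only $k=1$ until Section 6. For an integer $k\ge1$, let
$$\Phi(z)=\int_0^z\frac{k\,u^{k-1}}{(1-u)^k}\,du,\qquad
\Psi_r=\begin{cases}(V-V_r)^k/V_c^k,&r\ge c,\\[2pt]\Psi_c+\Phi(A_r)-\Phi(A_c),&1\le r<c.\end{cases}$$
For $k=1$ we have $\Phi(A_r)=\log(V/V_r)$. Write $\psi_r(s)$ for the coefficient $[q^s]\Psi_r$, which is zero for $s<0$.

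**Lemma 2** For $r\ge1$, $\Psi_r$ is nonnegative, and
$$\int_{[0,c)^k}q^{\lfloor\eta_1\rfloor+\dots+\lfloor\eta_k\rfloor}\;\Psi_{\max(r,\eta_1,\dots,\eta_k)}\;\nu^k(d\eta)=(V-V_r)^k.\tag{2}$$
■

*Proof:* For $r\ge c$, $\Psi_r=(A_r/(1-A_c))^k$ is nonnegative by Lemma 1, and the left side of (2) is $V_c^k\Psi_r=(V-V_r)^k$.

Let $r<c$. We have $\Psi_c-\Phi(A_c)=H(A_c)$, where
$$H(z)=\Bigl(\frac z{1-z}\Bigr)^k-\Phi(z)=\int_0^z\frac{k\,u^k}{(1-u)^{k+1}}\,du.$$
Both $H$ and $\Phi$ are nonnegative series, so $\Psi_r=H(A_c)+\Phi(A_r)$ is nonnegative.

Splitting according to whether $\max_i\eta_i<r$, the left side of (2) becomes
$$V_r^k\Psi_r+\int_r^c\Psi_\rho\,d(V_\rho^k).$$
Each coefficient of this expression is continuous and piecewise polynomial in $r$. At non-integer $r$, its derivative with respect to $r$ is
$$V_r^k\,\Phi'(A_r)\,A_r'
=V_r^k\cdot kA_r^{k-1}\frac{V^k}{V_r^k}\cdot\Bigl(-\frac{V_r'}{V}\Bigr)
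=-k(V-V_r)^{k-1}V_r'.$$
This is also the derivative of the right side of (2), and the two sides agree at $r=c$. □

### 4.2 W-suppression

The algorithm is given in Figure 1. STEP-1 expresses the ranking through real-valued levels. STEP-2 draws a new level for $S_1$.

> **W-suppression:**
> **Input:** a ranked table in a given block, and the weights $w$.
>
> **STEP-1:** For $a\in C$, put $\xi_a=x_a-b+\theta_a$. The $\theta_a$ are independent and uniform on $[0,1)$, conditioned on the order of the $\xi_a$ agreeing with the ranking. Let $t=F_1-b$ and $r=\max(\tau,\xi_{S_2})$.
>
> **STEP-2:** Let $Z=[q^t](V-V_r)$. Draw $\eta\in[0,c)$ with density
> $$\psi_{\max(r,\eta)}(t-\lfloor\eta\rfloor)/Z$$
> with respect to $\nu$. Publish $b+\lfloor\eta\rfloor$ records of $S_1$ and all other records.

**Figure 1** W-suppression

Here $Z=\nu([t,t+1)\cap[r,\infty))$ is positive because $r<t+1$. Lemma 2 shows that STEP-2 uses a probability density. This density vanishes when $\lfloor\eta\rfloor>t$, so no record is ever added.

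Only coefficients of degree at most $n$ are needed, and each is a polynomial of degree at most $n$ in the fractional part of $r$. So the law of $\lfloor\eta\rfloor$ can be computed with polynomially many arithmetic operations.

**Example 2** For the uniform prior, $A_r=q^r$ at integers $r$. If $\tau\ge c$, then $\Psi_\tau=q^\tau/(1-q^c)$. Example 1 is the case $b=2$, $\tau=8$, $c=4$.

Suppose instead that $c=n+1$ and $r=\tau$, and let $J=\lfloor t/\tau\rfloor$. Expanding the logarithm gives the following rule. For $1\le j<J$, replace $t$ by $\lfloor t/(j+1)\rfloor$ with probability $1/(j(j+1))$. With the remaining probability $1/J$, replace $t$ by $t\bmod\tau$. ■

### 4.3 $l$-Dichotomy of W-suppression

**Lemma 3** Let the prior on a block be proportional to $\prod_a w(x_a)$, with $w$ log-convex. Given the output of W-suppression, $S_1$ is uniform on $C$. ■

*Proof:* Breaking ties at random is equivalent to ordering the values by independent uniform offsets. So the law of $(\xi_a)_{a\in C}$ is proportional to the product measure $\nu^{C}$, restricted to the set where

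- $\sum_a\lfloor\xi_a\rfloor=N$,
- the largest level is at least $\tau$, and
- the second largest level is below $c$.

The value $S_1$ is the position of the largest level.

Fix $a\in C$ and the levels $\zeta\in[0,c)^{C\setminus\{a\}}$ of the other values. On the event $S_1=a$, these determine $t$ and $r$. Integrating out $\xi_a$ over $[t,t+1)\cap[r,\infty)$ shows that $(S_1=a,\zeta)$ has density proportional to $Z$. The constant of proportionality does not depend on $a$.

Let $\xi'$ be $\zeta$ with $\eta$ inserted at position $a$. Multiplying by the density in STEP-2 cancels $Z$. Hence $(S_1=a,\xi')$ has density proportional to
$$\psi_{\max(\tau,\,\max\xi')}\Bigl(N-\sum_{a'\in C}\lfloor\xi'_{a'}\rfloor\Bigr),\qquad\xi'\in[0,c)^C.\tag{3}$$
This remains valid where $Z=0$, since (2) and nonnegativity then force (3) to vanish for almost every $\eta$.

Expression (3) does not involve $a$, and the output is a function of $\xi'$. □

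**Theorem 2 (Privacy of W-suppression)** Let $w$ be log-convex. With suitable blocks, W-suppression deletes only dominant records and has the following guarantees.

(a) Under $\pi_w$, every value is $S_1$ with posterior probability exactly $1/m$.

(b) Under $\pi_w$ conditioned on gapped tables, it achieves S-Ambiguity with blocks of $l$ values.

(c) Under $\pi_w$ conditioned on long-tailed tables, it achieves $l$-dichotomy with blocks of $l$ values. ■

*Proof:* (a) The violating tables form a single block, with $C$ the set of all values, $b=1$, $\tau=\lfloor n/l\rfloor$ and $c=n+1$. Apply Lemma 3.

(b) Group the tables by $C=\{S_1,\dots,S_l\}$ and the frequencies outside $C$. Each group is a block with
$$b=F_{l+1}+1,\qquad\tau=\lfloor n/l\rfloor+1-b,\qquad c=n+1.$$
Here $\tau\ge1$ because $b\le F_l\le n/l$. By Lemma 3, the posterior is at most $1/l$ even if the adversary is told the block.

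(c) Use the same grouping with $c=\lfloor R/(l-1)\rfloor+1$. The condition $F_2<b+c$ is then exactly the long-tail condition, and S-Ambiguity follows as before.

Every published frequency in $C$ lies in $[b,b+c-1]$. So $M=\max_a y_a$ satisfies $(l-1)M\le(l-1)b+R$. Therefore $|y|\ge M+(l-1)b+R\ge lM$. □

In cases (a) and (b), P-Eligibility can be restored by further deletions that depend only on $y$. This preserves S-Ambiguity but may remove non-dominant records.

The prior need not be known in every detail. The proof allows the blocks to be reweighted arbitrarily. A mixture of log-convex priors is handled by drawing the component from its posterior given the table. Finally, if the ratio of the adversary's prior to the assumed prior varies by at most a factor $\gamma$, Bayes' rule bounds the posterior by $\gamma/(\gamma+l-1)$.

## 5 Optimality of W-suppression

### 5.1 Log-Convex Priors

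**Theorem 3 (Optimality of W-suppression)** In cases (b) and (c) of Theorem 2, W-suppression has expected suppression exactly $E[F_1-\bar F]$. This is the minimum over all algorithms with S-Ambiguity in case (b), and over all algorithms with $l$-dichotomy in case (c). ■

*Proof:* Condition on the block and on $y$, and let $\sigma=\sum_{a\in C}y_a$. By Lemma 3, $y_{S_1}$ has mean $\sigma/l$. The other frequencies are unchanged, so $\bar F=(\sigma-y_{S_1})/(l-1)$ also has mean $\sigma/l$. Thus $E[F_1-y_{S_1}]=E[F_1-\bar F]$. Theorem 1 gives the matching lower bound. □

For comparison, Safe D-suppression deletes $\sum_{i\le l}(F_i-F_l)$ records. This exceeds $F_1-\bar F$ by
$$\Delta=l(\bar F-F_l).$$

### 5.2 The Uniform Prior on All Violating Tables

For the uniform prior, the restriction to long-tailed tables can be removed at an explicit cost.

**Theorem 4 (Uniform Prior)** Run W-suppression, as in Theorem 2(c), on long-tailed tables, and Safe D-suppression on the others. Under the uniform prior on all violating tables, this achieves $l$-dichotomy with expected suppression at most
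$$E[F_1-\bar F]+l^2+mn\,e^{-(m-2)/(2l-2)}.\qquad■$$

The proof is given in the Appendix. By Theorem 1, this algorithm is within $l^2+1$ records of optimal once $m\ge2+(2l-2)\ln(mn)$.

### 5.3 The Threshold at $\alpha=1$

Part (a) below shows that Theorem 3 fails for every Dirichlet-multinomial prior that is not log-convex. Part (b) shows that the obstruction persists in large tables.

**Theorem 5 (Sharp Threshold)** Let $w(u)=\Gamma(u+\alpha)/u!$ with $\alpha>1$.

(a) Let $l\ge3$, $m=2l-1$ and $n=3l+2$. Under $\pi_w$ conditioned on gapped tables, or on long-tailed tables, every algorithm with S-Ambiguity has expected suppression greater than $E[F_1-\bar F]$.

(b) There is an $\varepsilon>0$ such that the following holds for all sufficiently large $m$ and all $n\ge n_0(m)$. Under $\pi_w$ with $l=m$, every algorithm with S-Ambiguity deletes at least $\varepsilon n/m$ non-dominant records in expectation. ■

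*Proof of (a):* Suppose that an algorithm attains the bound. By Theorem 1, it deletes only dominant records and satisfies (1). Consider the tables whose sorted frequencies are
$$\mathrm I=(4,3,2^{l-2},1^{l-1})\qquad\text{or}\qquad\mathrm{II}=(5,2^{l-1},1^{l-1}),$$
where exponents denote repetition. Both types are violating and long-tailed. Suppose that a table of type I has its dominant frequency lowered to $u$.

If $u\le1$, then $|B_2|=l-1$, and (1) gives positive probability to $S_1\in B_2$. Any such original has $F_l=F_{l+1}=1$, so it is not gapped. Hence $u\ge2$.

Now $|B_2|=l$, and by (1) every member of $B_2$ has posterior exactly $1/l$. Some member has published frequency 2. If it is $S_1$, its original frequency is $2+(4-u)$, which must exceed $n/l>3$. Hence $u=2$.

So every output from type I has the form $(3,2^{l-1},1^{l-1})$. Given an output of this form, the original is of type II with probability $1/l$, and of type I otherwise. Therefore $\Pr(\mathrm I)\le(l-1)\Pr(\mathrm{II})$. But counting arrangements gives
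$$\frac{\Pr(\mathrm I)}{\Pr(\mathrm{II})}=(l-1)\frac{w(3)w(4)}{w(2)w(5)}=(l-1)\frac{5(2+\alpha)}{3(4+\alpha)}>l-1,$$
a contradiction. □

The proof of (b) is given in the Appendix. For $\alpha\le1$, the corresponding number of non-dominant records is zero, by Theorem 2(a).

## 6 Several Dominant Values

Suppose that $k$ values are too frequent, that is, $F_k>n/l$. We require that each $S_i$, $i\le k$, equal any given value with posterior at most $1/l$, *even when the adversary is told the other $k-1$ of them*. Call this *$k$-fold ambiguity*. Let $L=k+l-1\le m$, and put
$$\bar F_k=\frac{F_{k+1}+\dots+F_L}{l-1},\qquad b=F_{L+1}+1,\qquad R_L=\sum_{i>L}F_i.$$

**Theorem 6 (Several Values)** Under any prior, $k$-fold ambiguity requires expected suppression at least
$$E[F_1+\dots+F_k-k\bar F_k].$$
Under a log-convex prior conditioned on $F_k>n/l$ and $F_L>F_{L+1}$, this bound is attained by an algorithm that deletes only records of $S_1,\dots,S_k$. If the prior is also conditioned on $(l-1)F_{k+1}\le(L-1)b+R_L$, the bound is attained together with P-Eligibility. ■

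*Proof:* Fix $i\le k$, and condition on $y$ and on the other $k-1$ dominant values. The proof of Theorem 1, applied to the remaining values, gives $E[y_{S_i}]\le E[\bar F_k]$. Summing over $i$ gives the lower bound.

For the algorithm, use blocks with $C=\{S_1,\dots,S_L\}$ and the conditions $F_k\ge b+\tau$ and $F_{k+1}<b+c$. Take $\tau=\lfloor n/l\rfloor+1-b$, which is at least 1 since $b\le n/L$. Take $c=n+1$ for the first claim, and $b+c-1=\lfloor((L-1)b+R_L)/(l-1)\rfloor$ for the second.

Draw levels as in STEP-1. Let $\zeta$ be the levels of the $l-1$ non-dominant values in $C$, and put
$$r=\max(\tau,\max\zeta),\qquad t=\sum_{i\le k}(F_i-b),\qquad Z=[q^t](V-V_r)^k.$$
Condition on $\zeta$ and on the identities of $S_1,\dots,S_k$. The level $\lambda=\xi_{S_k}$ is at least $r$, and
$$\Pr(\lambda\ge\rho)=[q^t](V-V_\rho)^k/Z\qquad(\rho\ge r).$$

By Lemma 2, we may define a random $\eta\in[0,c)^k$ by the density $\psi_{\max(r,\max\eta)}(t-\sum_i\lfloor\eta_i\rfloor)/Z$ with respect to $\nu^k$. For $\rho\ge r$, apply (2) at $\rho$ and discard the nonnegative contribution of $\max\eta<\rho$. This gives
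$$\Pr(\max\eta\ge\rho)\le\Pr(\lambda\ge\rho).$$
So there is a coupling with $\max\eta\le\lambda$. The algorithm draws $\eta$ from this coupling, given $\lambda$, and publishes $b+\lfloor\eta_i\rfloor\le F_k$ records of each $S_i$.

The density of $(S_1,\dots,S_k,\zeta)$ is proportional to $Z/k!$. As in Lemma 3, the factor $Z$ cancels, and the joint density with the new levels is proportional to (3). So, given the block and $y$, the tuple $(S_1,\dots,S_k)$ is a uniform ordered $k$-tuple of distinct members of $C$.

This implies $k$-fold ambiguity. It also shows that $y_{S_i}$ and $\bar F_k$ have the same mean, so the bound is attained. With the second choice of $c$, the largest published frequency $M$ satisfies $|y|\ge M+(L-1)b+R_L\ge lM$. □

## 7 Conclusions

Under a known log-convex product prior, the dominant sensitive value can be hidden at no cost to the other values, even when the number of deleted records is public. When the prior is restricted to long-tailed tables, W-suppression achieves $l$-dichotomy with the least possible expected suppression. Among Dirichlet-multinomial priors, this holds for all parameters $l,m,n$ exactly when $\alpha\le1$.

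We have not determined the exact optimum for priors that give weight to short-tailed tables or to ties between ranks $l$ and $l+1$. Theorem 4 bounds the resulting loss for the uniform prior only.

## Appendix

### Proof of Theorem 4

Safe D-suppression publishes $y_a=\min(x_a,F_l)$. At least $l$ values, including $S_1$, share the top published frequency, so the output is $l$-eligible. Permuting those values fixes $y$ and preserves both the prior and the choice of algorithm. So $S_1$ is uniform among them. Together with Theorem 2(c), this gives $l$-dichotomy.

By Theorem 3, the excess over $E[F_1-\bar F]$ is $E[\Delta\cdot\mathbf 1(\text{not long-tailed})]$. We bound it in two parts. If $m=l$, the claimed bound exceeds $n$, so assume $m>l$.

*Tables with $F_l=F_{l+1}$.* Fix a ranking for each table. Consider triples $(x,i,j)$, where $x$ is such a table, $2\le i\le l-1$, and $1\le j\le F_i-F_l-1$. Move $j$ records from $S_i$ to $S_l$.

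The resulting table $x'$ has the same $F_1$ and $F_{l+1}$ as $x$, and so is violating. Both changed frequencies lie strictly between $F_{l+1}$ and $F_1$, and at most $l-1$ frequencies of $x'$ do so. Given $x'$ and the ordered pair of changed values, $j$ is the amount by which the receiving value exceeds $F_{l+1}$. This determines $x$ and $i$.

So each $x'$ arises from at most $(l-1)(l-2)$ triples. Since the prior is uniform,
$$E\Bigl[\mathbf 1(F_l=F_{l+1})\sum_{i=2}^{l-1}(F_i-F_l)\Bigr]\le(l-1)(l-2)+(l-2)=l(l-2).$$
Multiplying by $l/(l-1)$ shows that these tables contribute less than $l^2$.

*Gapped tables that are not long-tailed.* Here $R<(l-1)(F_2-2)$, because $F_{l+1}\ge1$. Put $n'=n-F_1$. Then $n'\le(l-1)F_2+R<2(l-1)(F_2-1)$, that is,
$$F_2>g:=1+\frac{n'}{2l-2}.$$

Condition on $S_1$ and $F_1$. If $g\ge F_1$, this event is impossible, so let $g<F_1$. The other frequencies form a uniform composition of $n'$ into $m-1$ positive parts, reweighted by a factor that is at most 1. This factor equals 1 when all parts are below $F_1$. The reweighting can therefore only reduce the probability that some part exceeds $g$.

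In a uniform composition, a given part exceeds $j=\lfloor g\rfloor\ge n'/(2l-2)$ with probability
$$\binom{n'-1-j}{m-2}\Big/\binom{n'-1}{m-2}\le e^{-j(m-2)/(n'-1)}\le e^{-(m-2)/(2l-2)},$$
where the numerator is read as zero if $j\ge n'$. A union bound and $\Delta\le n$ complete the proof. □

### Proof of Theorem 5(b)

Let $D$ be the number of non-dominant records deleted. If the claim fails, there are algorithms along a sequence $m\to\infty$ with $E[D]=o(n/m)$, where $n$ may be taken as large as we like in terms of $m$. Put $\kappa=\alpha m/n$, so that $\kappa D\to0$ in probability.

Let $G,G_1,G_2,\dots$ be independent Gamma variables with shape $\alpha$ and scale 1. For fixed $m$, the vector $x/n$ converges in law to $(G_a/\sum_{a'\le m}G_{a'})_{a\le m}$. The conditions that $x$ be positive and violating have probability tending to one and do not affect this limit.

Also $\sum_{a\le m}G_a=\alpha m+O_P(\sqrt m)$ and $\max_{a\le m}G_a=O_P(\log m)$. Taking $n$ large enough, we can therefore couple the variables so that
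$$\max_a|\kappa x_a-G_a|\to0\quad\text{in probability.}$$

The Gamma law is in the Gumbel domain of attraction with unit scaling [15]. That is, there are constants $\beta_m$ such that $\max_{a\le m}G_a-\beta_m$ converges in law to $\Lambda$, where $\Pr(\Lambda\le\rho)=\exp(-e^{-\rho})$. Hence $\kappa(F_1+D)-\beta_m$ converges in law to $\Lambda$.

Apart from one coordinate, $\kappa y$ differs from $\kappa x$ by at most $\kappa D$ in each coordinate. By the law of large numbers, for each real $\omega$,
$$\frac1m\sum_a e^{i\omega\kappa y_a}\to\varphi(\omega):=(1-i\omega)^{-\alpha}\quad\text{in probability.}$$

Let $s=n-|y|$, so that $F_1+D=y_{S_1}+s$. Since $l=m$, S-Ambiguity makes $S_1$ uniform given $y$. Therefore
$$E\,e^{i\omega(\kappa(F_1+D)-\beta_m)}
=E\Bigl[e^{i\omega(\kappa s-\beta_m)}\,\frac1m\sum_a e^{i\omega\kappa y_a}\Bigr]
=\varphi(\omega)\,E\,e^{i\omega(\kappa s-\beta_m)}+o(1).$$
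The function $\varphi$ is continuous and never zero. By Lévy's continuity theorem, $\kappa s-\beta_m$ converges in law to some real random variable $U$. Moreover, $\Lambda$ has the law of $G+U$ with $G$ and $U$ independent.

Choose $u_0$ with $\Pr(U\ge-u_0)\ge1/2$. Then for every $\rho$,
$$e^{-\rho}\ge\Pr(\Lambda>\rho)\ge\tfrac12\Pr(G>\rho+u_0).$$
As $\rho\to\infty$, the right side is asymptotic to a positive multiple of $\rho^{\alpha-1}e^{-\rho}$. This is impossible for $\alpha>1$. □
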